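# Optimism Can Slow Down Frank-Wolfe: A Tight 1/t Lower Bound in Dimension Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic Frank-Wolfe algorithm of Martínez-Rubio and Pokutta has an $O(1/t)$ guarantee and shows a higher order of convergence in their experiments. We prove that, without the algorithm's optional improvement step, the guaranteed order cannot be raised, even in fixed dimension. We construct one convex body in $\mathbb R^8$, with the origin in its interior, on which the algorithm minimizes $\frac12\|x\|^2$ with primal gap $\Theta(1/t)$ from an open set of starting points. On the same instance, vanilla Frank-Wolfe converges linearly with short steps and at rate $O(1/t^2)$ with steps $2/(t+2)$.

In $\mathbb R^{12}$, the construction extends to all polynomial weights of positive degree and all predetermined finite-memory linear hints whose coefficients converge to limits with positive sum, subject to a condition on finitely many initial iterations. Finally, we show that the original algorithm has rate $O(1/t^2)$ on strictly convex sets, for smooth strongly convex objectives with an interior minimizer.

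## 1. Introduction

Consider the problem
$$\min_{x\in\mathcal X} f(x),$$
with $f$ convex and $L$-smooth, and $\mathcal X\subset\mathbb R^d$ compact and convex with diameter $D$. The Frank-Wolfe (FW) algorithm (Frank & Wolfe, 1956) accesses $\mathcal X$ through a linear minimization oracle (LMO), which it calls on the current gradient. Martínez-Rubio & Pokutta (2025) proposed an optimistic variant. It calls the LMO on a weighted sum of past gradients plus a *hint*, which is a prediction of the next gradient.

They bound the primal-dual gap of this method by $4LD^2/(t+1)$. In their experiments on quadratics, its order of convergence is better than this bound and better than that of vanilla FW. Their framework also leaves room for other weights and more accurate hints.

How much of this advantage can be guaranteed? The classical $\Omega(1/t)$ oracle lower bounds do not answer the question, because they stop applying once $t$ exceeds the dimension. They leave open that optimism gives $o(1/t)$ on every fixed instance, or at least that it retains the fast rates of vanilla FW for strongly convex objectives with an interior minimizer. We show that neither is true.

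### Contribution

Throughout, the algorithm is run without its optional improvement step (Remark 2.1).

**A Tight Lower Bound in Fixed Dimension.** We give one instance in $\mathbb R^8$, with condition number one and an interior minimizer, on which optimistic FW has primal gap at least $c/t$ at *every* iteration, from an open set of starting points. Every LMO call has a unique answer. Hence the order of the known guarantee is tight, for the primal gap and for the primal-dual gap.

**Other Weights and Hints.** The same lower bound holds in $\mathbb R^{12}$ for every *linear scheme* (Definition 2.2), on a set that depends on the scheme. This class includes polynomially growing weights, over-weighted hints and moving averages. It also includes extrapolation of the gradient to any fixed order, after finitely many iterations with the standard hint.

**Strictly Convex Sets.** If $\mathcal X$ is strictly convex and $f$ is smooth and strongly convex with an interior minimizer, the standard algorithm converges at rate $O(1/t^2)$. Thus an example like ours must have a flat face.

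### Related Work

The oracle lower bounds of Jaggi (2013) and Lan (2013), and those of Grimmer & Liu (2026) for strongly convex sets, use a dimension that grows with the horizon. Low-dimensional lower bounds are known for vanilla FW with line search or short steps, on polytopes (Canon & Cullum, 1968) and on curved sets (Halbey et al., 2026a,b). They place the minimizer on the boundary.

With an interior minimizer and a strongly convex objective, vanilla FW with line search converges linearly (Guélat & Marcotte, 1986). Pokutta (2026) proves that vanilla FW has rate $o(1/t)$ on every fixed instance satisfying a local dual sharpness condition. That condition holds on our instance, so this theorem has no analogue for the optimistic algorithm. We know of no earlier fixed-dimensional $\Omega(1/t)$ bound for optimistic FW.

The closest constructions are cycles of momentum methods. Goujaud et al. (2023) use roots of unity to make the heavy-ball method cycle, and O'Donoghue (2026) gives a cycle of constant-step heavy-ball FW. Our "clock" is in this spirit, and its frequency is found by a Nyquist-type winding argument. Here the cycle only serves to sustain a second, growing oscillation. Prescribing the oracle's answers and then fitting a set to them is the interpolation technique of Taylor et al. (2017).

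The view of such dynamics as a mechanical system appears in O'Donoghue & Maddison (2019). Bounded-energy arguments related to our upper bound were given for scalar second-order sigma-delta modulation by Yılmaz (2002), and for optimistic fictitious play in $2\times2$ games by Lazarsfeld et al. (2025).

## 2. Preliminaries and Groundwork

All norms are Euclidean and $\mathbb B$ is the closed unit ball. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle w,v\rangle=\operatorname{Re}(\bar wv)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $x^*$ for a minimizer and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

Given $x_0\in\mathcal X$, weights $a_t>0$ with sums $A_t=\sum_{\ell=1}^ta_\ell$, and hints $g_t$, optimistic FW computes, for $t\ge1$,
$$
w_t=\sum_{\ell=1}^{t-1}a_\ell\nabla f(x_\ell)+a_tg_t,\qquad
v_t\in\operatorname*{arg\,min}_{v\in\mathcal X}\langle w_t,v\rangle,\qquad
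x_t=\frac{A_{t-1}x_{t-1}+a_tv_t}{A_t}. \tag{1}
$$
We call $w_t$ the *query*. The *standard scheme* has $a_t=2t$ and $g_t=\nabla f(x_{t-1})$. It is the follow-the-regularized-leader form of Algorithm 2 of Martínez-Rubio & Pokutta (2025), with the indicator of $\mathcal X$ as regularizer. For this scheme their Theorem 3.1 gives
$$
f(x_t)-f(x^*)\le G_t^{\rm OP}\le\frac{4LD^2}{t+1}, \tag{2}
$$
where $G_t^{\rm OP}$ is their primal-dual gap.

**Remark 2.1** (The improvement step). The January 2025 version of that algorithm allows $x_{t-1}$ in the last formula of (1) to be replaced by any $y_{t-1}$ with $f(y_{t-1})\le f(x_{t-1})$. We always take $y_{t-1}=x_{t-1}$, which is the case used in the proof of (2). Some restriction is necessary. Take $\mathcal X=[-1,1]$, $f(x)=x^2/2$, $x_0=1$, and an LMO that returns endpoints. Then $y_{t-1}=v_t$ is allowed and gives $|x_t|=1$ forever.

**Definition 2.2** (Linear schemes). A *linear scheme* of degree $p\ge1$ and memory $k\ge1$ is a choice of weights and hints with the following properties.

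1. The weight $a_t$ is a polynomial in $t$ of degree $p$, positive at all integers $t\ge1$.
2. We have $g_1=\nabla f(x_0)$ and $g_t=\sum_{j\ge1}c_{t,j}\nabla f(x_{t-j})$ for $t\ge2$. The coefficients are predetermined reals, with $c_{2,1}=1$ and $c_{t,j}=0$ for $j>\min\{k,t-1\}$.
3. The limits $c_j=\lim_t c_{t,j}$ exist, and $\lambda:=\sum_jc_j>0$.
4. For all $t\ge3$ we have $0<H(t,2)<H(t,1)$, where
$$H(t,s):=\sum_{\ell=s}^{t-1}\frac{a_\ell+a_tc_{t,t-\ell}}{A_\ell}.$$

A hint that predicts constant gradients exactly has $\lambda=1$. Since $a_t/A_t\sim(p+1)/t$, for each fixed $s$ we have
$$
H(t,s)=\sum_{\ell=s}^{t-1}\frac{a_\ell}{A_\ell}+\frac{(p+1)\lambda+o(1)}{t}. \tag{3}
$$
Thus $H(t,s)\sim(p+1)\log t$, and $H(t,s)$ is eventually strictly increasing in $t$. Also $H(t,1)-H(t,2)=1$ for $t\ge k+2$.

It follows that Property 4 holds automatically for large $t$. It also holds at any $t$ where the coefficients are nonnegative. So it can always be met by using the standard hint in finitely many initial iterations. The standard scheme is a linear scheme with $p=k=1$.

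**Remark 2.3** (The benchmark). Let $f=\frac12\|\cdot\|^2$ and $r\mathbb B\subset\mathcal X$. The LMO answers of vanilla FW satisfy $\langle x_t,v_t\rangle\le-r\|x_t\|$. Short steps therefore give $f(x_{t+1})\le(1-r^2/D^2)f(x_t)$. With steps $2/(t+2)$, the numbers $u_t=t\|x_t\|$ satisfy $u_{t+1}^2\le u_t^2-4ru_t+4D^2$. They are bounded, so $f(x_t)=O(1/t^2)$. This is the standard argument for herding (Chen et al., 2010).

## 3. A Slow Instance for Optimistic Frank-Wolfe

We first describe the idea informally. The proofs are in Appendix A.

For $f=\frac12\|\cdot\|^2$, the query is obtained by accumulating the LMO answers twice. It moves like a particle that the LMO pulls toward the origin. The hint evaluates this force slightly ahead in time, which acts as friction. An oracle that answered with enough lag would overcome the friction and add energy at every step.

An LMO has no memory, so it seems unable to lag: if $v_t$ is a stale answer to $w_t$, then $v_{t+1}$ is a better one. We get around this by using other coordinates of the query to keep time. The instance has three mutually orthogonal parts.

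- The **rotor**, in $\mathbb R^4$, is a slowly turning trajectory with $\|x_t\|^2\asymp1/t$. Its answers lag, but for large $t$ the point $v_t$ can lose to $v_s$ only when $|s-t|$ is bounded. Two incommensurate frequencies and a slow drift keep different revolutions apart.
- The **clock**, in $\mathbb R^2$ or $\mathbb R^6$, is a bounded oscillation. It penalizes all those nearby competitors, and favors no competitor in the limit.
- The **starter**, in $\mathbb R^2$, dictates the first finitely many answers while the other two parts are set in motion.

Together they give the following result.

**Theorem 3.1.** *Fix a linear scheme of degree $p$ and memory $k$. Let $d=8$ if $k=1$, and $d=12$ otherwise. Let $f(x)=\frac12\|x\|^2$. There are a compact convex set $\mathcal X\subset\mathbb R^d$ with $x^*=0$ in its interior, a nonempty open set $U\subset\mathcal X$, and $c>0$ such that the following holds. For every $x_0\in U$, each LMO call in (1) has a unique answer, and*
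$$
f(x_t)-f(x^*)\ge\frac ct\quad\text{for all }t\ge1,\qquad
\lim_{t\to\infty}t\,\big(f(x_t)-f(x^*)\big)=\frac{(p+1)^2}{2}.
$$

Every valid primal-dual gap at $x_t$ dominates the primal gap, so a stronger lower model cannot improve this order. For the standard scheme, (2) shows that both the primal gap and $G_t^{\rm OP}$ are $\Theta(1/t)$. By Remark 2.3, vanilla FW is faster on this instance with either step-size rule.

**Corollary 3.2.** *Fix a linear scheme, with $d$ and $f$ as above. There are $c,r_1,r_2>0$ such that, for every $T$, some polytope $r_1\mathbb B\subset\mathcal X_T\subset r_2\mathbb B$ with at most $T+2d$ vertices and some $x_0\in\mathcal X_T$ give $f(x_t)-f(x^*)\ge c/t$ for all $1\le t\le T$.*

So even on polytopes there is no $o(1/t)$ bound that depends only on the dimension, the smoothness and strong convexity constants, the diameter, and the distance from $x^*$ to the boundary.

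The diameter in Theorem 3.1 is a constant that we do not optimize, so we make no claim about the factor $4$ in (2). The set $\mathcal X$ is not a polytope, and the theorem does not determine the asymptotic rate on a fixed polytope. It also does not cover adaptive or randomized hints.

## 4. Strictly Convex Feasible Sets

The clock needs the LMO to jump between distant points while the direction of the query barely changes. This is impossible on a strictly convex set, meaning one whose boundary contains no segment. On such a set the friction caused by the hint prevails. We prove the following in Appendix B.

**Theorem 4.1.** *Let $\mathcal X\subset\mathbb R^d$ be compact and strictly convex. Let $f$ be $L$-smooth and $\mu$-strongly convex on $\mathcal X$, with $\mu>0$ and $x^*\in\operatorname{int}\mathcal X$. From any starting point, the standard scheme satisfies*
$$f(x_t)-f(x^*)=O(1/t^2),$$
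*with a constant that depends on the instance.*

## A. Proofs for the Slow Instance

Throughout this appendix a linear scheme is fixed and $\nabla f(x)=x$.

### A.1. Prescribing a trajectory

A *trajectory* consists of a sequence $(v_t)_{t\ge1}$ and a vector $w_1$. From these we define, in agreement with (1),
$$
x_t=\frac1{A_t}\sum_{s\le t}a_sv_s\quad(t\ge1),\qquad
w_t=\sum_{s<t}H(t,s)\,a_sv_s\quad(t\ge2).
$$
The *margin* of $v_t$ over $v_s$ is
$$\Gamma(t,s):=\langle w_t,v_s-v_t\rangle.$$
Margins add under orthogonal direct sums of trajectories. Scaling a trajectory by $K$ multiplies them by $K^2$.

**Lemma A.1** (Realization). *Suppose $(v_t)$ is bounded and there are $\delta,r>0$ such that*
$$
\Gamma(t,s)\ge\delta\ \text{ whenever }v_s\ne v_t,\qquad
-\langle w_t,v_t\rangle\ge\delta+r\|w_t\|\ \text{ for all }t. \tag{4}
$$
*Let $\mathcal X$ be the closed convex hull of $r\mathbb B\cup\{v_t:t\ge1\}$. There is a nonempty open cone such that, for every $x_0\in\mathcal X$ in this cone, the LMO answers in (1) are unique and equal $v_1,v_2,\dots$.*

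*Proof.* Let $D$ be the diameter of $\mathcal X$. By (4), every point $v$ of the generating set satisfies
$$\langle w_t,v-v_t\rangle\ge\frac\delta D\|v-v_t\|.$$
This inequality defines a closed convex set, so it holds on all of $\mathcal X$. Hence $v_t$ is the unique LMO answer to every $w$ with $\|w-w_t\|<\delta/D$.

Take the cone of positive multiples of such vectors $w$ for $t=1$. If $x_0$ lies in it, the first answer is $v_1$. Later queries involve $x_0$ only through $v_1$, so the claim follows by induction. ∎

To design trajectories, put $N_t=a_t^2/A_t$. This is a rational function with $N_t\asymp t^{p-1}$, so $\inf_tN_t>0$. Given a sequence $(z_t)$ that vanishes for $t\le k+2$, define the trajectory *generated by $z$* by $w_1=0$ and
$$
x_t=\frac{N_{t+1}z_{t+1}-N_tz_t}{a_t},\qquad v_t=\frac{A_tx_t-A_{t-1}x_{t-1}}{a_t}.
$$

**Lemma A.2.** *For $t\ge k+2$ this trajectory satisfies*
$$
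\begin{aligned}
v_t&=(1+O(1/t))(z_{t+1}-z_t)+(1+O(1/t))(z_{t-1}-z_t)+O(t^{-2})z_t,\\
x_t&=\frac{a_t}{A_t}\big(z_{t+1}-z_t+O(1/t)z_{t+1}\big),\\
\frac{w_t}{N_t}&=z_t+\sum_{j=1}^k\Big[(c_j+o(1))(z_{t-j+1}-z_{t-j})+O(1/t)z_{t-j+1}\Big].
\end{aligned}
$$
*Each $O(\cdot)$ and $o(\cdot)$ denotes a real scalar that depends only on $t$ and the scheme.*

*Proof.* Let $B_t=A_t/a_t$, so that $a_t=N_tB_t$. Substitution gives
$$
v_t=\frac{N_{t+1}}{N_t}z_{t+1}-\Big(1+\frac{B_{t-1}}{B_t}\Big)z_t+\frac{a_{t-1}}{a_t}z_{t-1}.
$$
The rational functions $N_t,B_t,a_t$ have degrees $p-1,1,p$. Up to $O(t^{-2})$, the three coefficients are therefore $1+\frac{p-1}t$, $-2+\frac1t$ and $1-\frac pt$. Their sum is $O(t^{-2})$, which proves the first formula.

The second formula is immediate from the definition. The third follows from the second and the telescoping identity $\sum_{\ell<t}a_\ell x_\ell=N_tz_t$. ∎

### A.2. The rotor

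For $t\ge1$, let $\vartheta(t)=\frac\pi6(1+t^{-1/4})$ and define the unit vectors
$$
\xi_t=\Big(\cos\vartheta(t)\,e^{2i\sqrt t},\ \sin\vartheta(t)\,e^{2i\sqrt{2t}}\Big)\in\mathbb C^2 .
$$

**Lemma A.3** (Separation). *There is an absolute constant $\kappa>0$ such that, for $1\le s<t$,*
$$\|\xi_t-\xi_s\|\ge\kappa\,\frac{\min\{t-s,\ s^{1/8}\}}{\sqrt s}.$$

*Proof.* Put $\Delta=(\sqrt t-\sqrt s)/\pi$. Both $\cos\vartheta$ and $\sin\vartheta$ are at least $1/2$. The identity $|be^{i\alpha}-b'|^2=(b-b')^2+bb'|e^{i\alpha}-1|^2$ therefore gives, up to an absolute constant,
$$
\|\xi_t-\xi_s\|\gtrsim(s^{-1/4}-t^{-1/4})+\operatorname{dist}(\Delta,\mathbb Z)+\operatorname{dist}(\sqrt2\Delta,\mathbb Z). \tag{5}
$$
If $t\ge2s$, the first term is $\gtrsim s^{-1/4}\ge s^{-3/8}$, which suffices.

Now let $t<2s$. Then $\Delta\asymp(t-s)/\sqrt s$, and the first term is $\gtrsim\Delta s^{-3/4}$. If $\Delta\le1/2$, the second term equals $\Delta$, which suffices.

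If $\Delta>1/2$, let $m,m'\ge1$ be integers nearest to $\Delta$ and $\sqrt2\Delta$. Since $|2m^2-m'^2|\ge1$,
$$
\sqrt2\,|m-\Delta|+|m'-\sqrt2\Delta|\ge|\sqrt2m-m'|\ge\frac1{\sqrt2m+m'}\ge\frac1{6\Delta}.
$$
So the right side of (5) is $\gtrsim\Delta s^{-3/4}+1/\Delta\ge2s^{-3/8}$. ∎

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\Omega=\operatorname{diag}(1,\sqrt2)$. For a large integer $n$, write $\chi_t=\chi(t/n)$. The *rotor* is the trajectory generated by
$$z_t=-t\,\chi_t\,\Omega^{-1}\xi_t .$$

**Lemma A.4** (Rotor). *There are constants $J$ and $C_0$, independent of $n$, such that the following holds for all large $n$.*

*(a) The sequence $v_t$ is bounded and vanishes for $t<n$. Moreover, $\|w_t\|=O(tN_t)$ and $t\|x_t\|^2\to(p+1)^2$.*

*(b) For $t\ge2n$, we have $-\langle w_t,v_t\rangle\ge tN_t/2$.*

*(c) For $t\ge2n$ and $s\ge n$, we have $\Gamma(t,s)\ge N_t$ if $|s-t|>J$, and $\Gamma(t,s)\ge-C_0N_t$ otherwise.*

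*Proof.* All implied constants in this proof are independent of $n$.

Each coordinate of $z_t$ has the form $-\omega^{-1}h(t)e^{i\phi(t)}$. Here $\omega\in\{1,\sqrt2\}$, $\phi(t)=2\omega\sqrt t$ and $h(t)=tb(t)$, where $b(t)$ is $\chi(t/n)\cos\vartheta(t)$ or $\chi(t/n)\sin\vartheta(t)$. The derivatives of $\chi(t/n)$ vanish outside $[n,2n]$, so $b'=O(1/t)$ and $b''=O(t^{-2})$. Consequently $h'=O(1)$, and
$$
\begin{aligned}
h(t\pm1)&=h(t)\pm h'(t)+O(1/t),\\
e^{i(\phi(t\pm1)-\phi(t))}&=1-\frac{\omega^2}{2t}+O(t^{-2})+i\Big(\pm\frac{\omega}{\sqrt t}+O(t^{-3/2})\Big),
\end{aligned}
$$
with real error terms. Multiplying these expansions gives
$$
-\omega e^{-i\phi(t)}(z_{t\pm1}-z_t)=\pm h'(t)-\frac{\omega^2b(t)}2+O(1/t)+i\big(\pm\omega b(t)\sqrt t+O(t^{-1/2})\big) \tag{6}
$$
in this coordinate. By Lemma A.2, the same coordinate of $v_t$ equals
$$\omega e^{i\phi(t)}\big(b(t)+O(1/t)+i\,O(t^{-1/2})\big),$$
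again with real error terms.

Put $Q_t=\Omega^{-1}v_t$ and $P_t=-\Omega w_t/(tN_t)$. Lemma A.2 and (6) also give $w_t/N_t=z_t+O(\sqrt t)$. Hence
$$
P_t=\chi_t\xi_t+O(t^{-1/2}),\qquad Q_t=\chi_t\xi_t+O(t^{-1/2}),\qquad\|Q_t\|^2=\chi_t^2+O(1/t). \tag{7}
$$
For $t\ge2n$, (6) gives $\|z_{t+1}-z_t\|=\sqrt t+O(1)$, so $t\|x_t\|^2\to(p+1)^2$. The rest of (a) follows from (7) and the fact that $z_t=0$ for $t\le n$. Part (b) follows from (7) and $-\langle w_t,v_t\rangle=tN_t\langle P_t,Q_t\rangle$.

For (c), let $u=\min\{s,t\}\ge n$. We have
$$
\frac{2\Gamma(t,s)}{tN_t}=2\langle P_t,Q_t-Q_s\rangle=\|Q_s-P_t\|^2-\|Q_t-P_t\|^2+\|Q_t\|^2-\|Q_s\|^2 .
$$
Since $\chi_t=1$, (7) shows that this is at least $\frac12\|\chi_s\xi_s-\xi_t\|^2-O(1/u)$. Furthermore,
$$\|\xi_s-\chi_s\xi_s\|=1-\chi_s\le\|\chi_s\xi_s-\xi_t\|,$$
so $\|\xi_s-\xi_t\|\le2\|\chi_s\xi_s-\xi_t\|$. Lemma A.3 now gives
$$
\frac{\Gamma(t,s)}{N_t}\ge\frac tu\Big(\frac{\kappa^2}{16}\min\{|s-t|,n^{1/8}\}^2-C\Big)
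$$
for a constant $C>0$ independent of $n$.

Choose an integer $J\ge1$ with $\kappa^2J^2/16\ge C+1$, and let $n\ge J^8$. If $|s-t|>J$, the right side is at least $1$. If $|s-t|\le J$, then $t/u\le2$, and it is at least $-C_0:=-2C$. ∎

### A.3. The clock

Define
$$
R(\zeta)=1+(1-\zeta)\sum_{j=1}^kc_j\zeta^{j-1},\qquad
\Lambda_\theta(j)=\operatorname{Re}\big[R(e^{i\theta})(1-e^{ij\theta})\big]\quad(j\in\mathbb Z).
$$
If $z_t=e^{i\theta t}$ for large $t$, Lemma A.2 gives
$$v_t=-(2-2\cos\theta)e^{i\theta t}+o(1),\qquad w_t/N_t=R(e^{-i\theta})e^{i\theta t}+o(1).$$
Therefore
$$
\frac{\Gamma(t,s)}{N_t}=(2-2\cos\theta)\,\Lambda_\theta(s-t)+o(1)\qquad\text{as }\min\{s,t\}\to\infty. \tag{8}
$$

**Lemma A.5** (Clock). *For every $J$ there is a positive combination $\Lambda=\sum_l\beta_l\Lambda_{\theta_l}$, with at most three frequencies $\theta_l\in(0,2\pi)$, such that $\Lambda(j)\ge0$ for all $j$ and $\Lambda(j)>0$ for $0<|j|\le J$. If $k=1$, one frequency suffices.*

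*Proof.* First let $k=1$. Take an odd $m>\max\{J,1\}$ and $\theta=\pi+\pi/m$. Then $e^{i\theta}$ is a primitive $m$-th root of unity. The number $R(e^{i\theta})=1+\lambda+\lambda e^{i\pi/m}$ has argument $\psi\in(0,\pi/m)$, and
$$\Lambda_\theta(j)=|R(e^{i\theta})|\,\big(\cos\psi-\cos(\psi+j\theta)\big).$$
This vanishes when $m\mid j$. Otherwise $\psi+j\theta$ lies in $(\psi,2\pi-\psi)$ modulo $2\pi$, so $\Lambda_\theta(j)>0$.

Now let $k$ be arbitrary. We have $R(1)=1$ and $R'(1)=-\lambda<0$. So the closed curve $\theta\mapsto R(e^{i\theta})$ crosses the real axis downward at the point $1$ when $\theta=0$. Its imaginary part is a nonzero trigonometric polynomial, so it meets the real axis finitely often.

Choose $\eta\in(0,1)$ off the curve. By the argument principle, the winding number about $\eta$ is nonnegative. It equals the number of upward crossings of $(\eta,\infty)$ minus the number of downward crossings. Hence there is an upward crossing at some $\theta_*\in(0,2\pi)$. At this frequency $R(e^{i\theta_*})>0$, and
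$$\Lambda_{\theta_*}(j)=R(e^{i\theta_*})(1-\cos j\theta_*).$$
If $\theta_*/2\pi$ is irrational, we are done. Otherwise let $m$ be its reduced denominator. Then $\Lambda_{\theta_*}$ vanishes on $m\mathbb Z$ and is bounded below by a positive constant elsewhere.

Take a small $\varepsilon>0$ with $\varepsilon/2\pi$ irrational. The numbers $R(e^{i\varepsilon})$ and $R(e^{i(\theta_*+\varepsilon)})$ have positive real parts and imaginary parts of opposite signs. So for some $\beta>0$,
$$\sigma:=R(e^{i\varepsilon})+\beta R(e^{i(\theta_*+\varepsilon)})$$
is real and positive. For nonzero $j\in m\mathbb Z$,
$$\Lambda_\varepsilon(j)+\beta\Lambda_{\theta_*+\varepsilon}(j)=\sigma(1-\cos j\varepsilon)>0.$$
The left side is bounded over all $j\in\mathbb Z$. Adding a large multiple of $\Lambda_{\theta_*}$ makes it positive for every $j\ne0$. ∎

**Proposition A.6** (Rotor and clock). *For all large $n$, there is a trajectory in $\mathbb R^{d-2}$ with $w_1=0$ and the following properties. The sequence $v_t$ is bounded and vanishes for $t\le n/3$. We have $\|w_t\|=O(tN_t)$ and $t\|x_t\|^2\to(p+1)^2$. For all $t\ge2n$ and $s\ne t$,*
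$$\Gamma(t,s)\ge N_t/2,\qquad-\langle w_t,v_t\rangle\ge tN_t/4.$$

*Proof.* Take $J$ and $C_0$ from Lemma A.4. Scale the combination in Lemma A.5 so that $\Lambda(j)\ge C_0+1$ for $0<|j|\le J$. These choices do not depend on $n$.

The *clock* is the trajectory generated by $z_t=0$ for $t\le n/2$ and
$$z_t=\Big(\sqrt{\beta_l/(2-2\cos\theta_l)}\;e^{i\theta_lt}\Big)_l\qquad\text{for }t>n/2.$$
By Lemma A.2, its vectors $v_t$, $w_t/N_t$ and $tx_t$ have norm at most a constant $C_1$ independent of $n$. By (8), for large $n$ its margins satisfy
$$|\Gamma(t,s)/N_t-\Lambda(s-t)|\le1/2\qquad\text{for all }s,t\ge n.$$

Take the direct sum of the rotor and the clock, padded with zero coordinates if needed. Let $t\ge2n$ and $s\ne t$.

If $s\ge n$, the last display and Lemma A.4(c) give $\Gamma(t,s)\ge N_t/2$. If $s<n$, the rotor component of $v_s$ is zero, so Lemma A.4(b) gives $\Gamma(t,s)/N_t\ge t/2-2C_1^2$. In the same way, $-\langle w_t,v_t\rangle/N_t\ge t/2-C_1^2$. Both bounds suffice for large $n$. The remaining claims follow from Lemma A.4(a) and the bounds on the clock. ∎

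### A.4. The starter

**Lemma A.7** (Starter). *There is $t_1$ such that, for every integer $m\ge t_1$, there are $\delta_0>0$ and a trajectory in $\mathbb R^2$ with the following properties.*

*(a) We have $v_t=0$ for $t>m$. If $v_s=v_t$ and $s\ne t$, then either $s,t\le t_1$ or $s,t>m$.*

*(b) We have $\Gamma(t,s)\ge\delta_0$ whenever $v_s\ne v_t$.*

*(c) We have $x_t\ne0$ for all $t\ge1$. As $t\to\infty$, $\|x_t\|=O(1/A_t)$ and $\|w_t\|=O(\log t)$.*

*Proof.* For $t\ge3$ let $\rho_t=H(t,2)/H(t,1)$, which lies in $(0,1)$ by Property 4. For $t\ge k+2$ it equals $1-1/H(t,1)$. By (3), it is eventually strictly increasing and tends to $1$. So there is $t_1\ge3$ with
$$\rho_s<\rho_t\qquad\text{whenever }3\le s<t\text{ and }t>t_1. \tag{9}$$

Put $\eta=\frac12\inf_t\rho_t\in(0,\frac12)$, $q=(1,0)$ and $q'=(-\eta,1)$. For $t\ge3$ define
$$\bar w_t=H(t,1)(q+\rho_tq'),\qquad u_t=\bar w_t/\|\bar w_t\|=(\cos\varphi_t,\sin\varphi_t).$$
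Then $\|\bar w_t\|\asymp\log t$. The angle $\varphi_t\in(0,\pi/2)$ is a strictly increasing function of $\rho_t$. Moreover,
$$\langle u_t,q\rangle\ge1/4,\qquad\langle u_t,q'\rangle\ge\eta/2. \tag{10}$$

Write $t^*=\min\{t,m+1\}$. For a small $\varepsilon>0$, set
$$w_1=-q,\qquad v_1=q/a_1,\qquad v_2=q'/a_2,\qquad v_t=\varepsilon(u_{m+1}-u_{t^*})\quad(t\ge3).$$
Below, implied constants may depend on $m$, but not on $\varepsilon$, $s$ or $t$.

For small $\varepsilon$, the points $v_1$ and $v_2$ differ from all others, and (a) follows from (9). We have $x_1=q/a_1$ and $A_tx_t=q+q'+O(\varepsilon)$ for $t\ge2$. By (3),
$$w_t=\|\bar w_t\|\,\big(u_t+O(\varepsilon)\big)\qquad(t\ge3). \tag{11}$$
These facts give (c). We check (b) in three cases.

*Case $t\le2$.* The query $w_1$ is $-q$, and $w_2$ is a positive multiple of $q$. The first coordinates of $v_1$, $v_2$ and $v_s$ for $s\ge3$ are $1/a_1$, $-\eta/a_2$ and $O(\varepsilon)$. So the margins are bounded below by a positive constant for small $\varepsilon$.

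*Case $t\ge3$ and $s\le2$.* The same conclusion follows from (10), (11) and $v_t=O(\varepsilon)$.

*Case $s,t\ge3$.* By (11),
$$
\frac{\Gamma(t,s)}{\|\bar w_t\|}=\varepsilon\big[\cos(\varphi_t-\varphi_{t^*})-\cos(\varphi_t-\varphi_{s^*})\big]+O(\varepsilon^2).
$$
The bracket is at least $1-\cos(\varphi_{t^*}-\varphi_{s^*})$. This is an equality if $t=t^*$. Otherwise (9) gives $\varphi_{s^*}\le\varphi_{t^*}\le\varphi_t$, and the bound follows from concavity of the cosine on $[0,\pi/2]$.

The quantity $1-\cos(\varphi_{t^*}-\varphi_{s^*})$ takes finitely many values, and it is positive when $v_s\ne v_t$. Fixing a sufficiently small $\varepsilon$ proves (b). ∎

### A.5. Assembling the instance

*Proof of Theorem 3.1.* Fix $n\ge3t_1$ large enough for Proposition A.6, and mark that trajectory with one prime. Mark the starter for $m=2n$ with two primes. For $K>0$, consider the trajectory in $\mathbb R^d$ given by
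$$v_t=(v_t',Kv_t''),\qquad w_t=(w_t',Kw_t'').$$
Its margins are $\Gamma=\Gamma'+K^2\Gamma''$. We verify (4).

First let $t\le2n$. If $v_s\ne v_t$, then $v_s''\ne v_t''$. Indeed, otherwise Lemma A.7(a) would give $s,t\le t_1$, so $v_s'=v_t'=0$ and $v_s=v_t$. Hence $\Gamma''(t,s)\ge\delta_0$. Likewise,
$$-\langle w_t'',v_t''\rangle=\Gamma''(t,2n+1)\ge\delta_0.$$
The numbers $\Gamma'(t,s)$ and $\langle w_t',v_t'\rangle$ are bounded over $t\le2n$ and all $s$. So we can fix $K$ such that, for $t\le2n$, we have $-\langle w_t,v_t\rangle\ge1$, and $\Gamma(t,s)\ge1$ whenever $v_s\ne v_t$.

Now let $t>2n$. Then $v_t''=0$ and $\Gamma''(t,s)\ge0$ for all $s$. Proposition A.6 gives $\Gamma(t,s)\ge N_t/2$ for $s\ne t$, and $-\langle w_t,v_t\rangle\ge tN_t/4$. Since $\inf_tN_t>0$,
$$\|w_t\|=O(tN_t+\log t)=O(tN_t).$$

Thus the margins between distinct points are bounded below by a positive constant. Also, $-\langle w_t,v_t\rangle$ is bounded below both by a positive constant and by a positive multiple of $\|w_t\|$. This proves (4) for some $\delta,r>0$.

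Lemma A.1 provides $\mathcal X$. Let $U$ be the intersection of the open cone from that lemma with $\operatorname{int}\mathcal X$. For $x_0\in U$,
$$t\|x_t\|^2=t\|x_t'\|^2+K^2t\|x_t''\|^2\longrightarrow(p+1)^2.$$
Finally, $x_t''\ne0$ for every $t$, so $c:=\inf_{t\ge1}t\,f(x_t)$ is positive. ∎

*Proof of Corollary 3.2.* Let $\mathcal X_T$ be the convex hull of $v_1,\dots,v_T$ and the $2d$ points $\pm re_l$, where $e_l$ are the coordinate vectors. Then $(r/\sqrt d)\mathbb B\subset\mathcal X_T\subset\mathcal X$. Choose $x_0\in U$ with norm at most $r/\sqrt d$. The first $T$ LMO answers on $\mathcal X$ are unique and belong to $\mathcal X_T$, so the first $T$ iterates on the two sets agree. ∎

## B. Proof for Strictly Convex Sets

*Proof of Theorem 4.1.* Translate so that $x^*=0$ and $f(x^*)=0$, and choose $r>0$ with $r\mathbb B\subset\mathcal X$. By (2) and strong convexity, $x_t\to0$. Write
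$$\nabla_t=\nabla f(x_t),\qquad\Delta_t=a_t(\nabla_t-\nabla_{t-1}),\qquad\Gamma_t=\langle w_t,v_{t+1}-v_t\rangle\ge0.$$
We will use
$$w_{t+1}-w_t=\Delta_t+a_{t+1}\nabla_t,\qquad A_t(x_t-x_{t-1})=a_t(v_t-x_{t-1}). \tag{12}$$
Since $2\le a_t^2/A_t\le4$, we also have $\|\Delta_t\|\le4LD$. Define
$$E_t=-\langle w_t,v_t\rangle+A_t\big(f(x_t)-D_f(x_t,x_{t-1})\big).$$
The first term is nonnegative, and $A_tD_f(x_t,x_{t-1})\le2LD^2$. Hence $A_tf(x_t)\le E_t+2LD^2$, and it suffices to bound $E_t$ from above.

**One step.** By (12),
$$-\langle w_{t+1},v_{t+1}\rangle+\langle w_t,v_t\rangle=-\langle\Delta_t+a_{t+1}\nabla_t,v_{t+1}\rangle-\Gamma_t.$$
Convexity gives $f(x_t)\le\langle\nabla_t,x_t\rangle$, so
$$
\begin{aligned}
A_{t+1}\big(f(x_{t+1})-D_f(x_{t+1},x_t)\big)&=A_{t+1}f(x_t)+a_{t+1}\langle\nabla_t,v_{t+1}-x_t\rangle\\
&\le A_tf(x_t)+a_{t+1}\langle\nabla_t,v_{t+1}\rangle.
\end{aligned}
$$
Adding these gives
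$$E_{t+1}-E_t\le-\langle\Delta_t,v_{t+1}\rangle+A_tD_f(x_t,x_{t-1})-\Gamma_t.$$
By (12) and strong convexity,
$$
\begin{aligned}
A_tD_f(x_t,x_{t-1})&=\langle\Delta_t,v_t-x_{t-1}\rangle-A_tD_f(x_{t-1},x_t)\\
&\le\langle\Delta_t,v_t-x_{t-1}\rangle-\mu\|v_t-x_{t-1}\|^2 .
\end{aligned}
$$
Therefore
$$
E_{t+1}-E_t\le4LD\big(\|v_{t+1}-v_t\|+\|x_{t-1}\|\big)-\mu\|v_t-x_{t-1}\|^2-\Gamma_t. \tag{13}
$$
In particular, $E_{t+1}-E_t\le8LD^2$ at every step.

**Large queries.** Let $\kappa=\mu r^2/4$. If $w_t\ne0$, then $\|v_t\|\ge r$. For all large $t$ with $w_t\neq0$, it follows that
$$4LD\|x_{t-1}\|-\mu\|v_t-x_{t-1}\|^2\le-2\kappa.$$
By strict convexity, every nonzero linear function has a unique minimizer on $\mathcal X$. Compactness then gives $\delta>0$ such that $\Gamma_t\ge\delta\|w_t\|$ whenever $\|v_{t+1}-v_t\|\ge\kappa/(4LD)$.

Put $W=4LD^2/\delta$. If $\|w_t\|\ge W$, then $4LD\|v_{t+1}-v_t\|-\Gamma_t\le\kappa$, whether or not $\|v_{t+1}-v_t\|$ reaches this threshold. So (13) gives, for all large $t$,
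$$\|w_t\|\ge W\quad\Longrightarrow\quad E_{t+1}\le E_t-\kappa. \tag{14}$$

**Small queries.** Let $m=\lceil8LD^2/\kappa\rceil$, let $t\ge m$ be large, and suppose $\|w_t\|<W$. Then $A_tf(x_t)\ge E_t-WD$. Strong convexity gives $\|\nabla_t\|^2\ge2\mu f(x_t)$, and $a_{t+1}^2\ge A_t$. Hence
$$\|a_{t+1}\nabla_t\|^2\ge2\mu(E_t-WD).$$
Summing (12) and using smoothness gives, for $1\le j\le m$,
$$\big\|w_{t+j}-w_t-(a_{t+1}+\dots+a_{t+j})\nabla_t\big\|\le12m^2LD.$$
So there is a constant $E_*$, independent of $t$, such that $E_t\ge E_*$ implies $\|w_{t+j}\|\ge W$ for all $1\le j\le m$. In that case (14) gives
$$E_{t+m+1}\le E_t+8LD^2-m\kappa\le E_t.$$

Combining the cases, every large $t$ has a successor $t'\in(t,t+m+1]$ with $E_{t'}\le\max\{E_t,E_*+8LD^2\}$. Thus $E_t$ is bounded above along a subsequence with gaps at most $m+1$. Its increments are at most $8LD^2$, so it is bounded above for all $t$. Since $A_t=t(t+1)$, the theorem follows. ∎
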